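# Dimension-Free Correction of Misspecification in High-Dimensional Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating an $s$-sparse best linear predictor in dimension $p$ from $n$ labeled and $N$ unlabeled observations. In the known minimax rate, a nonlinearity of size $\Phi$ costs $\Phi\sqrt{s\log(ep/s)/(n+N)}$, and this is the only term that unlabeled data reduce. We ask whether this cost persists under standard models for the covariates, and show that it does not. Given $r\ge3$ Gaussian vectors with unknown covariance, the best linear approximation of a known square-integrable function can be estimated with worst-case minimax relative excess risk between $3/(r+2)$ and $3/r$. This holds in every dimension, without smoothness or sparsity. The cost therefore falls to $\Phi/\sqrt{n+N}$ whenever the conditional mean can be estimated to the order of the noise. We find the sharp rate in neighborhoods of the Gaussian family, and attain it with an estimator that retains the existing guarantees for all sub-Gaussian covariates. The dimension also disappears for independent and Markov covariates, but not for unknown rotations of any non-Gaussian i.i.d. vector.

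**Key Words:** High dimensionality; minimax rate; model misspecification; safe estimation; semi-supervised learning; Stein's identity.

## 1 Introduction

In many studies, such as those based on health records, covariates are easier to collect than outcomes. A basic design question is how many unlabeled subjects are worth collecting.

We observe $n$ i.i.d. copies of $(Y,X)$ and $N$ further copies of $X\in\mathbb R^p$, where
$$Y=f(X)+\epsilon .$$
The error is independent of $X$, with mean zero and variance $\sigma^2$. Both $X$ and $f(X)$ are centered. The target
$$\theta^*=\arg\min_\theta E\{f(X)-X^T\theta\}^2$$
is $s$-sparse, and the minimum is at most $\Phi^2$. Throughout,
$$m=n+N,\qquad d=s\log(ep/s).$$

Deng, Ning, Zhao and Zhang (2024) showed that, when $f$ can be estimated accurately, the minimax $\ell_2$ rate is
$$\sigma\sqrt{d/n}+\Phi\sqrt{d/m},\tag{1.1}$$
up to logarithmic factors in the upper bound. Their lower bound uses covariates that depend nonlinearly on one another. Their worked example of a large $\Phi$, however, has independent Gaussian covariates and $\Phi^2=6s$. For $\sigma\asymp1$, (1.1) then calls for $N\gtrsim ns$ unlabeled observations. This contrast suggests our question.

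*How many unlabeled observations are needed when the covariates are Gaussian, independent or Markov, with all parameters of their law unknown?*

In the regime of that example the answer is none, even though for $p\gg n$ the covariate law cannot be estimated consistently.

Our first contribution is a dimension-free bound for linearizing a black box. For Gaussian covariates, three observations yield an estimate of the entire coefficient vector of a function $h$ whose total variance is at most the squared nonlinearity of $h$. This gives the minimax constant stated in the abstract.

Our second contribution is the sharp semi-supervised rate. If the covariate density is within a factor $1\pm\delta$ of some Gaussian density, (1.1) is replaced by
$$R_\delta=\sigma\sqrt{\frac dn}+\Phi\left\{\frac1{\sqrt m}+\Big(\delta\wedge\sqrt{\frac dm}\Big)\right\}.\tag{1.2}$$
One estimator attains this rate without knowing $\delta$. Its guarantee is never worse than that of Deng et al. (2024), even if both the Gaussian model and the model for $f$ are wrong.

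Our third contribution concerns other designs. A different construction removes the dimension for independent blocks and Markov chains. In contrast, for an unknown rotation of i.i.d. variables, dimension-free linearization is possible only when those variables are Gaussian.

### 1.1 Related work

Chakrabortty and Cai (2018) and Azriel et al. (2022) use unlabeled data to improve least squares in fixed dimension. In high dimensions, (1.1) is the best rate we know of. Ying et al. (2026) develop the corresponding inference, with a misspecification variance in each coordinate. These works leave the covariate law nonparametric. Chen and Zhang (2023) study a different use of unlabeled data, namely reducing the bias in inference on one coefficient.

The representation of Gaussian regression coefficients as average derivatives is due to Stein (1981); see also Brillinger (1982) and Härdle and Stoker (1989). Averaging over rotations of a normal sample is classical Rao–Blackwellization (Ghurye and Olkin, 1969). Huang and Janson (2020) condition on sufficient statistics of a covariate model to build knockoffs. The gain in regularity from averaging over subspaces is familiar for Radon transforms (Strichartz, 1981). To our knowledge, the dimension-free risk bound and its consequence (1.2) are new.

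Section 5 uses recombination of independent coordinates, as in Kuntz, Crucinio and Johansen (2022), and the exchange of disagreement clusters of van den Berg (1993) and Houdayer (2001).

### 1.2 Organization of the paper

Section 2 gives the lower bound, and Section 3 constructs the estimator for Gaussian covariates. Section 4 makes it safe. Section 5 treats other designs. Proofs are in the Supplement.

### 1.3 Notations

Let $P$ be the law of $X$, let $\Sigma$ be its covariance, and let $\|h\|_P$ be the $L_2(P)$ norm. For $h\in L_2(P)$, put
$$\theta_P(h)=\Sigma^{-1}E[Xh(X)],\qquad \Phi_P(h)=\|h-X^T\theta_P(h)\|_P .$$
For $P=\gamma_\Sigma:=N(0,\Sigma)$ we write $\theta_\Sigma(h)$ and $\Phi_\Sigma(h)$. Set $\|v\|_\Sigma^2=v^T\Sigma v$, so that $\|\beta-\theta_P(h)\|_\Sigma^2$ is the excess risk of $\beta$. The Euclidean norm of the $s$ entries of $v$ largest in magnitude is $\|v\|_{(s)}$. An average over a sample $D$ is written $\mathbb E_D$. Generic positive constants are denoted by $c$ and $C$.

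## 2 Minimax Lower Bound near the Gaussian Family

Fix $C_0\ge2$. For $0\le\delta\le1/2$, let $\mathcal G_\delta$ consist of the centered laws $P$ such that
$$\left|\frac{dP}{d\gamma_{\Sigma_0}}-1\right|\le\delta\quad\text{for some }\Sigma_0\text{ with eigenvalues in }[1/C_0,C_0].$$
No sparsity is imposed on $\Sigma_0$ or its inverse. For a function class $\mathcal F$, let $\mathcal P(\delta,\mathcal F)$ be the laws of Section 1 with $P\in\mathcal G_\delta$, $f\in\mathcal F$, $\|\theta^*\|_0\le s$ and $\Phi_P(f)\le\Phi$.

**Assumption 2.1.** We have $2\le s\le p$. The class $\mathcal F$ contains the sparse additive class $\mathcal F_0$ of linear combinations of at most $s$ of the functions $x_j,\ \sin x_j$, $1\le j\le p$.

**Theorem 2.2.** Under Assumption 2.1, there are absolute constants $c_1,c_2>0$ such that, for $1\le q\le2$,
$$\inf_{\hat\theta}\sup_{\mathcal P(\delta,\mathcal F)}\mathbb P\left(\|\hat\theta-\theta^*\|_q\ge c_1s^{1/q-1/2}R_\delta\right)\ge c_2 .$$

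**Remark 2.3.** When $\delta\ge\sqrt{d/m}$, the bound has the order (1.1). When $\delta\le m^{-1/2}$, its misspecification term is smaller by a factor $\sqrt d$. The next two sections show that the whole range is attainable.

## 3 Optimal Estimator for Gaussian Covariates

### 3.1 Motivation and the key step

Suppose a function $h$ is given, and we want $\theta_\Sigma(h)$ from $r$ independent vectors $X_i\sim\gamma_\Sigma$. Regressing $h(X_i)$ on $X_i$ treats the nonlinear part of $h$ as noise and pays for it in every coordinate.

Stein's identity $\theta_\Sigma(h)=E\nabla h(X)$ suggests averaging gradients instead. Write $h=\sum_{k\geq 0}h_k$ for the orthogonal decomposition of $h$ by Hermite degree in $L_2(\gamma_\Sigma)$. The average gradient has risk $r^{-1}\sum_{k\ge2}k\|h_k\|^2$. This is adequate for a low-degree polynomial, but it is not controlled by $\Phi_\Sigma(h)^2$, and the series diverges for a regression tree.

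Our key step removes the factor $k$. For each unit vector $u\in\mathbb R^r$, the point $\sum_iu_iX_i$ again has law $\gamma_\Sigma$. With $u$ uniform on the sphere, define
$$T_rh=E_u\,\nabla h\Big(\sum_{i=1}^ru_iX_i\Big).\tag{3.1}$$
To handle nonsmooth $h$, suppose $\Sigma\succeq\lambda I$ for a known $\lambda>0$, and set
$$S_th(x)=\rho^{-1}E_Z\,h(\rho x+\kappa Z),\qquad \rho^2=1-t,\quad\kappa^2=t\lambda,\quad Z\sim N(0,I).\tag{3.2}$$

**Theorem 3.1.** Let $p\ge1$ and $r\ge3$.

(a) Let $\Sigma\succ0$, and let $h$ be continuously differentiable with $h,\nabla h\in L_2(\gamma_\Sigma)$. Then $T_rh$ is unbiased for $\theta_\Sigma(h)$, and
$$E\|T_rh-\theta_\Sigma(h)\|_\Sigma^2=\sum_{j\ge1}\left(\prod_{i=1}^j\frac{2i+1}{r+2i-2}\right)\|h_{2j+1}\|^2\le\frac3r\,\Phi_\Sigma(h)^2.\tag{3.3}$$

(b) For every $\Sigma\succeq\lambda I$, every $h\in L_2(\gamma_\Sigma)$ and $0<t\le1/(2p)$,
$$E\|T_rS_th-\theta_\Sigma(h)\|_\Sigma^2\le\left(\frac3r+12pt\right)\Phi_\Sigma(h)^2 .$$

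(c) Let $h$ range over the nonlinear elements of $L_2(\gamma_I)$, and let $\Sigma$ range over the matrices $\Sigma\succeq I$ with $h\in L_2(\gamma_\Sigma)$. For estimators based on $h$ and $X_1,\dots,X_r$,
$$\frac3{r+2}\le\sup_h\inf_{\hat\beta}\sup_\Sigma\frac{E\|\hat\beta-\theta_\Sigma(h)\|_\Sigma^2}{\Phi_\Sigma(h)^2}\le\frac3r .$$

At $r=3$ every product in (3.3) equals one, so $T_3$ is an isometry on odd functions. At $r=2$ the same products are unbounded. The lower bound in (c) comes from $h(x)=x_1^3$. Thus no function in any dimension is appreciably harder to linearize than a cubic in one variable.

### 3.2 Computation of the estimator

Split the labeled data into three parts $D_1,D_2,D_3$ of equal size, up to rounding. Let $U$ contain the unlabeled data and the covariates of $D_2$.

1. Fit any model $\hat h$ for $f$ on $D_1$, or take a pretrained one.
2. Partition $U$ into triples, discarding any remainder. Let $\hat\beta$ be the average of $T_3S_t\hat h$ over the triples, with $t=1/(pm)$ and $\lambda=1/C_0$.
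3. On $D_3$, form the corrected outcomes
$$\tilde Y_i=Y_i-\hat h(X_i)+X_i^T\hat\beta,$$
and let $\hat\theta_{\rm rot}$ be a sparse least squares fit of $\tilde Y$ on $X$.

To make step 3 precise, fix $A\ge1$. A *sparse minimizer* for $(\hat\Sigma,\hat\xi)$ is any vector with at most $As$ nonzero entries at which $\theta^T\hat\Sigma\theta-2\hat\xi^T\theta$ is no larger than its minimum over $s$-sparse vectors. Step 3 uses $\hat\Sigma=\mathbb E_{D_3}XX^T$ and $\hat\xi=\mathbb E_{D_3}X\tilde Y$. Best subset selection qualifies. For a large enough constant $A$, iterative hard thresholding finds such a vector, to any prescribed tolerance, in polynomial time (Jain, Tewari and Kar, 2014).

Step 2 needs only evaluations of $\hat h$, because
$$T_3S_t\hat h=\kappa^{-1}E_{u,Z}\Big[Z\,\hat h\Big(\rho\sum_{i=1}^3u_iX_i+\kappa Z\Big)\Big].$$
If $\hat h$ is bounded, as a random forest is, using $B$ Monte Carlo draws adds at most $C_0p^2m\|\hat h\|_\infty^2/B$ to the mean squared error of $\hat\beta$. We analyze the exact expectation.

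### 3.3 Theoretical property of the estimator

All upper bounds are conditional on $D_1$. Fix a failure probability $\alpha\in(0,1)$.

**Assumption 3.2.**

(A1) $X$ is centered and sub-Gaussian with norm at most $C_1$, and $\Sigma\succeq I/C_1$.

(A2) $E\epsilon^2=\sigma^2$, $\Phi_P(f)\le\Phi$ and $\|\hat h-f\|_P\le G$.

(A3) $\|\theta^*\|_0\le s$, $\log m\le C_1d$, and $n\ge C_2d$ for a sufficiently large $C_2$.

The constants $C$ and $C_2$ depend only on $\alpha,A,C_0,C_1$. Condition (A1) holds on $\mathcal G_\delta$ for a suitable $C_1$. Condition (A2) asks only for second moments. The restriction on $\log m$ holds whenever $m\le p^{C_1}$.

**Theorem 3.3.** Suppose Assumption 3.2 holds and $P\in\mathcal G_\delta$. With probability at least $1-\alpha$, for all $1\le q\le2$,
$$\|\hat\theta_{\rm rot}-\theta^*\|_q\le Cs^{1/q-1/2}\left\{(\sigma+G)\sqrt{\frac dn}+(\Phi+G)\Big(\frac1{\sqrt m}+\delta\Big)\right\}.\tag{3.4}$$

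**Remark 3.4** (Comparison with Deng et al., 2024). Let $\delta=0$ and $G\lesssim\sigma$. The rate $\sigma\sqrt{d/n}$ of a correctly specified linear model is attained once
$$m\gtrsim\frac{n\Phi^2}{\sigma^2d}.$$
This is $d$ times fewer covariate vectors than (1.1) requires. In particular, $N=0$ suffices whenever $\Phi^2\lesssim\sigma^2s\log(ep/s)$. This includes the regime $\Phi^2\asymp s$, $\sigma\asymp1$.

## 4 Safe Estimator

The estimator $\hat\theta_{\rm rot}$ can be biased when the covariates are far from Gaussian. We protect it with two estimators that need no covariate model.

Let $\hat\theta_L$ be a sparse least squares fit of $Y$ on $X$ in $D_3$. Let $\hat\theta_{SL}$ be a sparse minimizer for
$$\hat\Sigma=\mathbb E_UXX^T,\qquad\hat\xi=\mathbb E_{D_3}X\{Y-\hat h(X)\}+\mathbb E_UX\hat h(X).$$
This is a split-sample form of the modified score of Deng et al. (2024). The rates of the two estimators are
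$$R_L=(\sigma+\Phi)\sqrt{d/n},\qquad R_{SL}=(\sigma+G)\sqrt{d/n}+\Phi\sqrt{d/m}.$$
For a sufficiently large constant $C_3$, let
$$\mathcal K=\{\theta:\|\theta-\hat\theta_L\|_2\le C_3R_L,\ \ \|\theta-\hat\theta_{SL}\|_2\le C_3R_{SL}\}.$$
Define $\hat\theta_{\rm safe}$ by projecting $\hat\theta_{\rm rot}$ onto $\mathcal K$ and keeping the $s$ entries of largest magnitude. If $\mathcal K$ is empty, return $\hat\theta_L$. Like the tuning parameters of Deng et al. (2024), the radii use the orders of $\sigma,\Phi$ and $G$. They do not use $\delta$.

**Theorem 4.1.** Under Assumption 3.2, the following hold with probability at least $1-\alpha$, for all $1\le q\le2$.

(a) For every covariate law, $\|\hat\theta_{\rm safe}-\theta^*\|_q\le Cs^{1/q-1/2}(R_L\wedge R_{SL})$.

(b) If $P\in\mathcal G_\delta$, then $\|\hat\theta_{\rm safe}-\theta^*\|_q\le Cs^{1/q-1/2}\{R_\delta+(G\wedge\Phi)\sqrt{d/n}\}$.

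**Remark 4.2.** Suppose (A3) holds, and $\mathcal F\supseteq\mathcal F_0$ admits an estimator with $\|\hat h-f\|_P=O_p(\sigma)$ uniformly. Supplement S.7 verifies this for $\mathcal F_0$. Theorems 2.2 and 4.1 then identify the minimax rate over $\mathcal P(\delta,\mathcal F)$ as $s^{1/q-1/2}R_\delta$, with no logarithmic gap. Unlabeled data can improve this rate only if
$$\Phi^2\{1+(n\delta^2\wedge d)\}\gg\sigma^2d .$$

## 5 Beyond Gaussian Covariates

Rotating the sample does not preserve a non-Gaussian law. When dependence is local, we can instead exchange parts of two observations.

**Assumption 5.1.** We have $\|X\|_\infty\le K$, and one of the following holds.

(B) The coordinates form known, mutually independent blocks of size at most $k$. Their laws are unknown.

(M) The coordinates form a Markov chain with unknown, possibly inhomogeneous transitions. Each $X_j$ has a finite state space, and $\mathbb P(X_j=a\mid X_{-j})\ge\pi_0>0$ for each of its states $a$. In this case put $k=1$.

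Take independent copies $X,X'$. Under (B), call each block a *piece*. Under (M), the pieces are the maximal intervals of indices on which $X_j\ne X'_j$. Give the pieces $J$ independent uniform signs $\omega_J$. Let $X^\omega$ equal $X'$ on the pieces with sign $-1$, and $X$ elsewhere. Let $\Delta_J$ equal $X-X'$ on $J$ and zero elsewhere. Define
$$W(h)=\sum_J\Delta_J\,E_\omega[\omega_Jh(X^\omega)],\qquad\Gamma=\frac12\sum_J\Delta_J\Delta_J^T.$$
Average these quantities over disjoint pairs from $U$, and replace step 2 of Section 3.2 by
$$\hat\beta=\bar\Gamma^{-1}\bar W(\hat h),$$
with $\hat\beta=0$ if $\bar\Gamma$ is singular.

**Theorem 5.2.** Suppose Assumptions 3.2 and 5.1 hold and $m\ge C_2k\log(ep)$. Constants may also depend on $K$ and $\pi_0$. With probability at least $1-\alpha$,
$$\|\hat\beta-\theta_P(\hat h)\|_2\le C\,\Phi_P(\hat h)\sqrt{k/m},\tag{5.1}$$
and the resulting safe estimator satisfies, for $1\le q\le2$,
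$$\|\hat\theta_{\rm safe}-\theta^*\|_q\le Cs^{1/q-1/2}\left\{(\sigma+G\wedge\Phi)\sqrt{\frac dn}+\Phi\sqrt{\frac{k\wedge d}m}\right\}.$$

Under (B) with $2\le k\le s$, the term $\Phi\sqrt{k/m}$ is unavoidable for $q=2$; see the end of Supplement S.2.

Since normality and independence each remove the dimension, one might expect the same for linear transforms of i.i.d. variables. This fails for every non-Gaussian law, even when that law and the covariance are known.

**Proposition 5.3.** Let $\nu$ be a non-Gaussian law with mean zero and variance one. For an orthogonal matrix $O$, let $P_O$ be the law of $OZ$, where $Z\sim\nu^{\otimes p}$. There are a bounded smooth function $\phi$ and a constant $c>0$, depending only on $\nu$, such that for $h(x)=\phi(x_1)$ and $p\ge8r+1$,
$$\inf_{\hat\beta}\sup_OE\|\hat\beta-\theta_{P_O}(h)\|_2^2\ge c .$$
The infimum is over estimators based on $r$ observations. As in Theorem 3.1, no sparsity is imposed.

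# Supplementary Materials

## S.1 Preliminary lemmas

**Lemma S.1.** Let $\hat\Sigma$ be the empirical second moment matrix of $r\ge Cd$ copies of $X$ satisfying (A1). With probability at least $1-2e^{-cr}$, every sparse minimizer for any $(\hat\Sigma,\hat\xi)$ satisfies
$$\|\hat\theta-\theta^*\|_2\le C\|\hat\xi-\hat\Sigma\theta^*\|_{(s)}.$$

*Proof.* Apply covariance concentration (Vershynin, 2012, Theorem 5.39) on each support and take a union bound. With the stated probability, $v^T\hat\Sigma v\ge c\|v\|_2^2$ for all $(A+1)s$-sparse $v$. For $v=\hat\theta-\theta^*$, comparing objective values gives
$$v^T\hat\Sigma v\le2v^T(\hat\xi-\hat\Sigma\theta^*)\le2\sqrt{A+1}\,\|v\|_2\|\hat\xi-\hat\Sigma\theta^*\|_{(s)}.\qquad\square$$

The next lemma uses two known results.

- A centered vector $X$ with bounded sub-Gaussian norm can be coupled with $Z\sim N(0,I)$ so that $X=C\,E[Z\mid X]$ (van Handel, 2025, Corollary 1.2).
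- Every law $Q$ satisfies $W_2^2(Q,\gamma_I)\le2\,\mathrm{KL}(Q\|\gamma_I)$, where $W_2$ is the quadratic Wasserstein distance (Talagrand, 1996).

**Lemma S.2.** Let $(X_i,\zeta_i)$, $i\le r$, be i.i.d., where $X$ satisfies (A1) and $E\zeta^2\le\tau^2$. The variable $\zeta$ may depend on $X$. With probability at least $1-\alpha$,
$$\Big\|\frac1r\sum_i\zeta_iX_i-E\zeta X\Big\|_{(s)}\le C\tau\sqrt{\frac{d+\log r}r}.$$

*Proof.* Take $\tau=1$, $b=\sqrt{2r/\alpha}$ and $\zeta'=\zeta1\{|\zeta|\le b\}$. With probability at least $1-\alpha/2$, no observation is truncated. Since $\mathbb P(|\zeta|>b)\le1/r$, Cauchy–Schwarz and the sub-Gaussian tail give, for every unit vector $v$,
$$|E(\zeta-\zeta')v^TX|^2\le E[(v^TX)^21\{|\zeta|>b\}]\le C\log(er)/r .$$

Let $\bar\zeta=\lceil|\zeta'|\rceil$ and $B=\lceil b\rceil$. Then $\bar\zeta\le B$ and $E\bar\zeta^2\le4$. Take the Gaussian vector $Z$ above conditionally independent of $\zeta$ given $X$. With independent signs $\varepsilon_i$, symmetrization, contraction and Jensen's inequality yield
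$$E\Big\|\sum_i(\zeta_i'X_i-E\zeta'X)\Big\|_{(s)}\le C\,E\Big\|\sum_i\varepsilon_i\bar\zeta_iZ_i\Big\|_{(s)}.$$

Put $\pi_l=\mathbb P(\bar\zeta=l)$. Given $\bar\zeta=l$, the law of $Z$ has density at most $1/\pi_l$ with respect to $\gamma_I$. By Talagrand's inequality we can write $Z=Z'+V$, where $Z'$ is standard Gaussian and independent of $\bar\zeta$, and
$$E[\|V\|_2^2\mid\bar\zeta=l]\le2\log(1/\pi_l).$$
The $Z'$ part of the last sum contributes at most $2\sqrt r\,E\|Z'\|_{(s)}\le C\sqrt{rd}$. For the other part, the inequality $x\log(1/x)\le3x\log B+B^{-3}$ gives
$$E\Big\|\sum_i\varepsilon_i\bar\zeta_iV_i\Big\|_2^2\le2r\sum_{l\le B}l^2\pi_l\log(1/\pi_l)\le2r(12\log B+1).$$
Markov's inequality completes the proof. $\square$

## S.2 Proof of Theorem 2.2

We use two standard facts.

- For $1\le k\le p'$, there is a set $\mathcal W(k,p')\subset\{0,\pm1\}^{p'}$ of at least two vectors, each with $k$ nonzero entries, with pairwise Hamming distance at least $k/8$ and $\log|\mathcal W|\ge ck\log(ep'/k)$ (Massart, 2007, Lemmas 4.7 and 4.10).
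- Suppose $M\ge2$ hypotheses have $2\psi$-separated parameters and pairwise Kullback–Leibler divergences at most $(\log M)/16$. Then every estimator errs by at least $\psi$ with probability at least $c_2$ under one of them (Tsybakov, 2009, Theorems 2.2 and 2.5).

It suffices to obtain each term of $R_\delta$ separately. Take $\epsilon$ Gaussian.

*Noise.* Let $P=\gamma_I$ and $f(x)=aw^Tx$, with $w\in\mathcal W(s,p)$. The divergences are at most $2nsa^2/\sigma^2$, so we may take $a=c\sigma\sqrt{d/(sn)}$. The separation is at least $cs^{1/q}a$.

*Unknown covariance.* Fix $f(x)=\Phi s^{-1/2}\sum_{j\le s}\sin x_j$. For $w\in\mathcal W(s,s)$, let the coordinates be independent centered Gaussians, with variances $1+aw_j$ for $j\le s$ and one otherwise. Here $a\le1/2$. Then $\|f\|_P\le\Phi$, and Stein's identity gives
$$\theta_j^*=\Phi s^{-1/2}e^{-(1+aw_j)/2}\,1\{j\le s\}.$$
The law of $Y$ given $X$ is fixed, so the divergences are at most $Cmsa^2$. Taking $a=c/\sqrt m$ gives separation $cs^{1/q-1/2}\Phi/\sqrt m$.

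*Departure from normality.* We use a bounded version of the perturbation of Deng et al. (2024). Fix $f(x)=\Phi\sin x_1$. Since the sine is not affine, there is a function $g$ with $|g|\le1$ such that, for standard normal $Z$,
$$Eg(Z)=E[Zg(Z)]=0,\qquad c_0:=E[g(Z)\sin Z]>0 .$$
For $w\in\mathcal W(s-1,p-1)$ and $a\le\delta$, let
$$\frac{dP_w}{d\gamma_I}(x)=1+a\,g(x_1)\,\mathrm{sign}(w^Tx_{-1}).\tag{S.1}$$
The marginal laws of $X_1$ and $X_{-1}$ are unchanged, and $E[X_1X_{-1}]=0$. Hence $P_w\in\mathcal G_\delta$ has covariance $I$, and
$$\theta_1^*=\Phi e^{-1/2},\qquad\theta_{-1}^*=\Phi ac_0\sqrt{2/\pi}\;w/\sqrt{s-1}.$$
The divergence per observation is at most the chi-squared divergence, which is at most $8a^2$. Taking $a=\delta\wedge c\sqrt{d/m}$ gives the last term. $\square$

For the claim following Theorem 5.2, replace $\gamma_I$ in (S.1) by the uniform law on $[-\sqrt3,\sqrt3]^p$, and choose $g$ for that marginal. Let $w\in\mathcal W(k-1,k-1)$ act on coordinates $2,\dots,k$. By symmetry,
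$$E[X_j\,\mathrm{sign}(w^TX_{2:k})]=\frac{w_j\,E|w^TX_{2:k}|}{k-1},$$
and $E|w^TX_{2:k}|\asymp\sqrt k$. The choice $a=c\sqrt{k/m}$ gives $\ell_2$ separation $c\Phi\sqrt{k/m}$.

## S.3 Proof of Theorem 3.1

**(a)** Replacing $h(x)$ by $h(\Sigma^{1/2}x)$ reduces the claim to $\Sigma=I$. We recall three facts about Hermite expansions.

- We have $\nabla h=\sum_{k\ge1}\nabla h_k$ in $L_2$, and $\nabla h_1=\theta_I(h)$.
- The coordinates of $\nabla h_k$ have pure Hermite degree $k-1$, and $E\|\nabla h_k\|_2^2=k\|h_k\|^2$.
- If $g$ has pure degree $l$, and $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $aI$, then $Eg(Z)g(Z')=a^l\|g\|^2$. Different degrees are uncorrelated.

The vectors $\sum_iu_iX_i$ and $\sum_iu_i'X_i$ have cross-covariance $(u^Tu')I$. Averaging over independent $u,u'$ shows that the terms $T_rh_k$ are orthogonal, are centered for $k\ge2$, and satisfy
$$E\|T_rh_k\|_2^2=k\,E[u_1^{k-1}]\,\|h_k\|^2 .$$
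Odd moments of $u_1$ vanish, and
$$Eu_1^{2j}=\prod_{i=1}^j\frac{2i-1}{r+2i-2}.$$
Multiplying by $2j+1$ gives the product in (3.3). Its first factor is $3/r$, and the other factors are at most one when $r\ge3$.

**(b)** Since $\kappa^2I\preceq\Sigma/2$, Cauchy–Schwarz and dominated convergence show that $S_th$ is finite and smooth, with
$$\nabla S_th(x)=\kappa^{-1}E[Zh(\rho x+\kappa Z)].$$
The vector $X'=\rho X+\kappa Z$ has covariance $\Sigma'=\rho^2\Sigma+\kappa^2I$, and $\rho^2\Sigma\preceq\Sigma'\preceq\Sigma$. Therefore
$$\ell:=d\gamma_{\Sigma'}/d\gamma_\Sigma\le\rho^{-p}\le1+pt .$$
Jensen's and Bessel's inequalities now show that $S_th$ and its gradient are square integrable, so part (a) applies to $S_th$.

Let $\eta=h-x^T\theta_\Sigma(h)$ and $\Psi=\Phi_\Sigma(h)$. The operator $S_t$ fixes linear functions, so the estimation error is $T_rS_t\eta$. By part (a), its variance in the $\Sigma$-norm is at most
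$$\frac3r\|S_t\eta\|^2\le\frac3r\rho^{-p-2}\Psi^2\le\frac3r(1+4pt)\Psi^2 .$$
Since $E[X\mid X']=\rho\Sigma\Sigma'^{-1}X'$ and $E[X\eta]=0$, its mean is
$$\theta_\Sigma(S_t\eta)=\Sigma'^{-1}E[X'\eta(X')]=\Sigma'^{-1}E[X\eta\,(\ell-1)].$$
For $\|v\|_\Sigma=1$,
$$E[(v^TX)^2(\ell-1)^2]\le(\rho^{-p}-1)v^T\Sigma'v+(1-v^T\Sigma'v)\le2pt .$$
Cauchy–Schwarz and $\rho^{-4}\le4$ give
$$\|E\,T_rS_th-\theta_\Sigma(h)\|_\Sigma^2\le8pt\,\Psi^2.\tag{S.2}$$
Adding the variance and the squared bias proves (b).

**(c)** The upper bound follows from (b) with $\lambda=1$ and $t\to0$.

For the lower bound, take $h=x_1^3$ and $\Sigma=\mathrm{diag}(1/w,1,\dots,1)$, with $0<w\le1$. The first coefficient is $3/w$, and $\Phi_\Sigma(h)^2=6/w^3$. The normalized loss is therefore at least
$$\tfrac32(w\hat\beta_1/3-1)^2 .$$
This is the classical restricted scale problem (van Eeden, 1995). Give $w$ a gamma prior with shape $a$ and rate $b$, truncated to $(0,1]$. The posterior is a truncated gamma law with shape $a+r/2$ and rate at least $b$. The smallest posterior expectation of $(wy-1)^2$ over $y$ is $1-(Ew)^2/Ew^2$, computed under the posterior. This ratio is invariant to scaling. As $b\to\infty$ it therefore tends to $1/(a+r/2+1)$, uniformly in the data. Letting $a\to0$ gives $3/(r+2)$. $\square$

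## S.4 Proof of Theorem 3.3

We first bound $e=\hat\beta-\theta_P(\hat h)$. Let $\gamma=\gamma_{\Sigma_0}$ be as in the definition of $\mathcal G_\delta$, and let $\ell=dP/d\gamma$. Put $\eta=\hat h-x^T\theta_\gamma(\hat h)$. Since $\ell\ge1/2$,
$$\Psi:=\|\eta\|_\gamma\le\sqrt2\,\Phi_P(\hat h)\le\sqrt2(\Phi+G).$$
For one triple, let $V=T_3S_t\hat h-\theta_\gamma(\hat h)$. Theorem 3.1(b) and (S.2) give
$$E_\gamma\|V\|_2^2\le C\Psi^2,\qquad\|E_\gamma V\|_2\le C\Psi/\sqrt m .$$
The density of $P^{\otimes3}$ with respect to $\gamma^{\otimes3}$ differs from one by at most $5\delta$. Hence
$$E_P\|V\|_2^2\le C\Psi^2,\qquad\|E_PV\|_2\le C\Psi(m^{-1/2}+\delta).$$
Moreover,
$$\theta_P(\hat h)-\theta_\gamma(\hat h)=\Sigma^{-1}E_\gamma[X\eta\,(\ell-1)]$$
has norm at most $C\delta\Psi$. There are at least $cm$ independent triples, so
$$E\|e\|_2^2\le C(\Phi+G)^2(m^{-1}+\delta^2).\tag{S.3}$$

Now condition on $U$ as well. On $D_3$, the residual is
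$$\zeta:=\tilde Y-X^T\theta^*=\epsilon+\{(f-\hat h)(X)-X^T\theta_P(f-\hat h)\}+X^Te .$$
Thus $E[X\zeta]=\Sigma e$ and $(E\zeta^2)^{1/2}\le\sigma+G+C\|e\|_2$. Lemmas S.1 and S.2 and (A3) show that, with probability at least $1-\alpha/2$,
$$\|\hat\theta_{\rm rot}-\theta^*\|_2\le C\{(\sigma+G)\sqrt{d/n}+\|e\|_2\}.\tag{S.4}$$
Combine this with (S.3) and Markov's inequality. The error is $(A+1)s$-sparse, so Hölder's inequality gives the bound for $1\le q\le2$. $\square$

## S.5 Proof of Theorem 4.1

The score of $\hat\theta_L$ at $\theta^*$ has multiplier $Y-X^T\theta^*$, whose $L_2$ norm is at most $\sigma+\Phi$. The score of $\hat\theta_{SL}$ is
$$\mathbb E_{D_3}X\{Y-\hat h(X)\}+\mathbb E_UX\{\hat h(X)-X^T\theta^*\}.$$
The two expectations cancel, and the multipliers have norms at most $\sigma+G$ and $\Phi+G$. By Lemmas S.1 and S.2, $\theta^*\in\mathcal K$ with probability at least $1-\alpha/2$.

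On this event, projection onto the convex set $\mathcal K$ does not increase the distance to $\theta^*$. Keeping the $s$ largest entries at most doubles that distance, because $\theta^*$ is $s$-sparse. Therefore
$$\|\hat\theta_{\rm safe}-\theta^*\|_2\le2\min\{2C_3R_L,\ 2C_3R_{SL},\ \|\hat\theta_{\rm rot}-\theta^*\|_2\}.\tag{S.5}$$
This proves (a) for $q=2$. For (b), use $R_L$ if $G\ge\Phi$. If $G<\Phi$, use the smaller of $R_{SL}$ and (3.4), the latter applied with $\alpha/2$. Sparsity gives the other values of $q$. $\square$

## S.6 Proofs for Section 5

### Proof of Theorem 5.2

*Unbiasedness.* Exchanging a piece between $X$ and $X'$ preserves both the pieces and $P\otimes P$. This is clear under (B). Under (M), the mass $P(x)P(x')$ is a product of factors involving adjacent coordinates. Each adjacent pair that meets a piece either lies inside it or has one coordinate at which $x$ and $x'$ agree. The exchange therefore only permutes the factors.

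It follows that $(X^\omega,X^{-\omega})\sim P\otimes P$. Since $X^\omega-X^{-\omega}=\sum_J\omega_J\Delta_J$,
$$EW(h)=E[(X-X')h(X)]=E[Xh(X)].$$
For $h(x)=\beta^Tx$ we have $W(h)=\Gamma\beta$, so $E\Gamma=\Sigma$. With $\eta=\hat h-x^T\theta_P(\hat h)$, we obtain $EW(\eta)=0$. When $\bar\Gamma$ is invertible,
$$\hat\beta-\theta_P(\hat h)=\bar\Gamma^{-1}\bar W(\eta).$$

*Variance.* For a set $\mathcal S$ of pieces, define the Fourier coefficient
$$c_{\mathcal S}=E_\omega\Big[\eta(X^\omega)\prod_{J\in\mathcal S}\omega_J\Big],$$
and write $c_J=c_{\{J\}}$. Parseval's identity gives $E\sum_{\mathcal S}c_{\mathcal S}^2=\|\eta\|_P^2$. The pieces are disjoint, so
$$\|W(\eta)\|_2^2\le4K^2\sum_J|J|c_J^2 .$$
Under (B), its expectation is at most $4K^2k\|\eta\|_P^2$.

Under (M), fix an interval $I$. Condition on both vectors outside $I$, and suppose they agree at the neighbors of $I$. Otherwise $I$ cannot be a piece. By the Markov property, $X_I$ and $X_I'$ are now i.i.d. from a law $Q$. Every piece lies either inside or outside $I$.

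Let $g(x_I)$ be the average of $\eta$ over the signs of the outside pieces, with the coordinates in $I$ set to $x_I$. Exchanging inside pieces preserves $Q\otimes Q$. Parseval's identity, applied to the odd part of $\omega\mapsto g(X_I^\omega)$, gives
$$\mathrm{Var}_Q(g)=\tfrac12E\{g(X_I)-g(X_I')\}^2=2E\sum_{\mathcal S\text{ inside }I,\ |\mathcal S|\text{ odd}}c_{\mathcal S}^2,$$
where the expectations are conditional.

Put $\bar g=g-E_Qg$. If $I$ is a piece, then $c_I=\{g(X_I)-g(X_I')\}/2$, so
$$c_I^2\le\tfrac12\{\bar g(X_I)^2+\bar g(X_I')^2\}.$$
Given either copy, the other differs from it throughout $I$ with probability at most $(1-\pi_0)^{|I|}$. The conditional expectation of $1\{I\text{ is a piece}\}c_I^2$ is thus at most $(1-\pi_0)^{|I|}\mathrm{Var}_Q(g)$. Removing the conditioning,
$$E[1\{I\text{ is a piece}\}c_I^2]\le2(1-\pi_0)^{|I|}\,E\sum_{\emptyset\ne\mathcal S\text{ inside }I}c_{\mathcal S}^2 .$$
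A nonempty $\mathcal S$ lies inside at most $l$ intervals of length $l$. Multiplying by $|I|$ and summing over $I$ yields
$$E\sum_J|J|c_J^2\le2\sum_{l\ge1}l^2(1-\pi_0)^l\,\|\eta\|_P^2\le4\pi_0^{-3}\|\eta\|_P^2 .$$
In both cases, $E\|\bar W(\eta)\|_2^2\le Ck\|\eta\|_P^2/m$.

*Invertibility.* Let $\Gamma_L\preceq\Gamma$ be the contribution of pieces of size at most $L$. Its operator norm is at most $2K^2L$. Under (B), take $L=k$. Under (M), use $\Delta_J\Delta_J^T\preceq4K^2|J|\,\mathrm{diag}(1_J)$ to obtain
$$\|E(\Gamma-\Gamma_L)\|_{\rm op}\le2K^2\sum_{l>L}l^2(1-\pi_0)^l\le\frac1{2C_1}$$
for a large enough constant $L$. In both cases, the smallest eigenvalue of $E\Gamma_L$ is at least $1/(2C_1)$.

The matrix Chernoff inequality (Tropp, 2012) states that a sum of independent positive semidefinite $p\times p$ matrices of norm at most $b$ has smallest eigenvalue above $\mu/2$ with probability at least $1-pe^{-\mu/(8b)}$. Here $\mu$ is the smallest eigenvalue of the expected sum. So the smallest eigenvalue of $\bar\Gamma$ is at least $1/(4C_1)$, except with probability $pe^{-cm/k}$.

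Markov's inequality now gives (5.1). The derivations of (S.4) and (S.5) apply to any $\hat\beta$ independent of $D_3$, and they give the second claim. $\square$

### Proof of Proposition 5.3

We begin with a classical characterization argument (Kagan, Linnik and Rao, 1973). Let $\psi$ be the logarithm of the characteristic function of $\nu$ near zero. Suppose
$$E[(t_2Z_1-t_1Z_2)e^{i(t_1Z_1+t_2Z_2)}]=0$$
for all small $t$. Then $t_2\psi'(t_1)=t_1\psi'(t_2)$, so $\psi$ is quadratic near zero and $\nu$ is Gaussian. As $\nu$ is not Gaussian, there are orthonormal $a,b\in\mathbb R^2$ and a rescaled sine or cosine $\phi$ such that
$$c_0:=E[b^TZ_{1:2}\,\phi(a^TZ_{1:2})]\ne0 .$$

Let $V=(b^TZ_{1:2},Z_3,\dots,Z_p)$ and $X=(a^TZ_{1:2},QV)$, where $Q$ has the uniform prior on orthogonal matrices of order $p-1$. The last $p-1$ coordinates of the target are $c_0Qe_1$.

Reveal the $r$ copies of $Z$ to the estimator, and let $\Pi$ project onto the span of the corresponding copies of $V$. Replacing $Q$ by $Q(2\Pi-I)$ preserves the prior and the data. It moves the target by a distance $2|c_0|\|(I-\Pi)e_1\|_2$. The Bayes risk is therefore at least
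$$c_0^2\,E\|(I-\Pi)e_1\|_2^2 .$$

Let $z_1,\dots,z_p\in\mathbb R^r$ be the columns of the matrix of sources. Let $\Pi_1$ project onto the row space of $(z_1,z_3,\dots,z_p)$. By exchangeability,
$$E\|\Pi_1e_1\|_2^2\le r/(p-1)\le1/8 .$$
With probability at least $3/4$, this squared norm is at most $1/2$. Rescaling $(I-\Pi_1)e_1$ then gives a null vector $(1,w_1)$ of that matrix with $\|w_1\|_2\le1$. The same argument with $z_2$ in place of $z_1$ gives $(1,w_2)$.

Both vectors exist with probability at least $1/2$. In that case $(1,b_1w_1+b_2w_2)$ is orthogonal to every copy of $V$ and has squared norm at most $3$. Hence $\|(I-\Pi)e_1\|_2^2\ge1/3$, and the Bayes risk is at least $c_0^2/6$. $\square$

## S.7 Estimation over $\mathcal F_0$

Under $\gamma_{\Sigma_0}$, the vector $F=(X,\sin X)$, with the sine taken coordinatewise, is sub-Gaussian by Gaussian concentration.

Let $R$ be the correlation matrix of $\Sigma_0$. The degree-three component of $a^TX+b^T\sin X$ has squared norm $\sum_{i,j}b_ib_jc_ic_jR_{ij}^3$, where the $|c_j|$ are bounded below. By the Schur product theorem, this is at least $c\|b\|_2^2$. The norm of the whole function is also at least $c\|a\|_2-C\|b\|_2$. Together these bounds give $EFF^T\succeq cI$.

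Both properties persist under $P\in\mathcal G_\delta$. The proof of Lemma S.1 does not require centering. Lemma S.2 applies to $F-EF$, and the mean of $F$ adds only $O_p(\sigma/\sqrt n)$ to the score. Sparse least squares on $F$ therefore gives
$$\|\hat h-f\|_P=O_p(\sigma\sqrt{d/n}).$$

## S.8 Discussion

The factor $s\log(ep/s)$ in the misspecification term of (1.1) does not come from an unknown covariance or unknown marginals alone. Construction (S.1) produces it through weak nonlinear dependence among an unknown set of covariates, with the covariance and all marginals fixed.

Our optimality statement, like that of Deng et al. (2024), requires an accurate estimate of $f$. The classes $\mathcal G_\delta$ are restrictive when $p$ is large, which is the reason for the safe step. We have not studied numerical performance. Whether dimension-free linearization extends to elliptical laws or to Markov fields on general graphs remains open.
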